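\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}

\title{\bf A Necessary and Sufficient Condition for Global Inverse Optimal
Boundary Stabilization of Dissipative 1-D PDEs with Convection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study scalar convection-reaction-diffusion equations on an interval, with a Dirichlet input at one end and a zero Dirichlet condition at the other. The flux and the reaction are local, grow at most polynomially, and are jointly dissipative at large amplitude. The origin may have any number of unstable modes. We prove that every state can be driven toward the origin if and only if the stationary equation has no \emph{barrier}, that is, no solution that leaves the uncontrolled end with one sign and blows up with the other. When there is no barrier, a bounded $C^1$ static state feedback gives a well-posed closed loop and stabilizes it globally, at any prescribed exponential rate. The steady states determine the infimum of the input amplitudes that suffice. We then construct a $C^1$ control Lyapunov function and a bounded, globally stabilizing feedback that is the unique minimizer of a positive definite cost. For quadratic convection, small viscosity, and a reaction $R$ with $R'(0)>0$ and $R''$ bounded, the criterion becomes local. Global stabilization is possible if $R(s)+R(-s)$ is negative for small $s\neq0$, and impossible if it is positive for small $s\ne0$.
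\end{abstract}

\section{Introduction and Main Results}

Under Dirichlet actuation, convection contributes a cubic or quadratic power of the input to the derivative of the $L^2$ norm. Belhadjoudja, Krsti\'c, Maghenem and Witrant \cite{BKMW1,BKMW2} use this term to design feedback laws that make the norm decay, whatever the reaction, and that are inverse optimal. Their computations hold along closed-loop solutions, whose existence is not addressed. This leaves open which convective partial differential equations (PDEs) can actually be stabilized globally from the boundary, and whether it can be done optimally. We answer both questions for dissipative equations with local nonlinearities.

\subsection{Problem Statement and Prior Work}

Let $\epsilon>0$, and consider the system with state $u$ and scalar input $v$
\begin{equation}\label{pde}
u_t=\epsilon u_{xx}-F(u)_x+R(u),\quad x\in(0,1),\qquad u(0,t)=v(t),\quad u(1,t)=0 .
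\end{equation}

\begin{assumption}\label{ass}
$F,R\in C^3(\R)$ and $R(0)=0$. There are $p\in[2,\infty)$, $k_+,k_-\in\R$ and $c_0,C_0>0$ such that $|F''(s)|+|R''(s)|\le C_0(1+|s|^{p-2})$ for all $s$, and
\begin{equation}\label{diss}
R(s)/s-k_\pm F'(s)\le C_0-c_0|s|\qquad\text{for }\pm s>0 .
\end{equation}
\end{assumption}

Condition \eqref{diss} concerns large amplitudes only, and puts no limit on $R'(0)$. For quadratic convection, $F(u)=u^2$, it holds whenever $R(s)/s\le C(1+|s|)$. In particular, every $C^3$ reaction with $R(0)=0$ and $R''$ bounded is allowed, with $p=2$. For linear convection or counter-convection, $F(u)=\pm u$, it holds for reactions such as $\lambda u-u^3$.

The state space is $X:=L^p(0,1)$, with norm $\|\cdot\|$. An \emph{input} is a locally bounded measurable function on $[0,\infty)$. Each initial state $u_0\in X$ and each input produce a unique mild solution $u\in C([0,\infty);X)$; see Section~\ref{sec:prelim}. We say that a feedback $\kappa:X\to\R$ \emph{stabilizes globally at rate} $\sigma>0$ if the closed loop $v=\kappa(u)$ has a unique global solution for every $u_0\in X$, and
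\begin{equation}\label{stab}
\|u(t)\|\le G(\|u_0\|)\,\|u_0\|\quad(0\le t\le1),\qquad
\|u(t)\|\le Ce^{-\sigma t}\min\{1,\|u_0\|\}\quad(t\ge1),
\end{equation}
for some nondecreasing function $G$ and some constant $C$ independent of $u_0$.

Global boundary feedback for nonlinear parabolic PDEs has mostly required a restriction on the instability or on the nonlinearity. The inverse optimal design of \cite{K99} concerns Burgers' equation without reaction. The rapid stabilization in \cite{XZ} is local, and becomes global when the decay of the uncontrolled equation can be used. Nonlinear backstepping \cite{VK} is regional. The global designs in \cite{KK1,LP} treat nonlinearities of linear growth. Superlinear damping is treated in \cite{KK2}, with at most one unstable mode.

More is known in open loop. Coron and Tr\'elat \cite{CT} steer a semilinear heat equation along any path of steady states. Comparison arguments give obstructions for Burgers' equation \cite{Diaz}, and steady states act as barriers under input constraints \cite{PTZ}. The necessity part of our criterion is an argument of this kind. Steering the state to a one-signed profile is an intermediate step in \cite{LB}. The work closest to ours in technique is that of L\"u and Wang \cite{LW}, who prove small-time global controllability of the cubic heat equation. They prescribe finitely many zeros of the state, obtain uniqueness and nondegeneracy from nodal properties, and continue the solution in a parameter.

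Our main contribution is that the barrier obstruction is the only one, even when a $C^1$ static feedback or an inverse optimal feedback is required. Besides continuation, the proof borrows three ideas. Zero numbers force transversality to stable manifolds \cite{Henry,BF}. A change of unknown removes convection and restores a spectral gap \cite{KZ}. One step of policy iteration \cite{LL} improves a stabilizer, and here it yields inverse optimality in the sense of \cite{SJK}.

\subsection{Main Results}

The criterion involves only the ordinary differential equation
\begin{equation}\label{ode}
\epsilon U''-F(U)'+R(U)=0,\qquad U(1)=0 ,
\end{equation}
whose solutions are parametrized by $U'(1)$.

\begin{definition}
A \emph{barrier} is a solution of \eqref{ode} on an interval $(x_*,1]$, with $0\le x_*<1$, such that either $U'(1)<0$ and $\inf U=-\infty$, or $U'(1)>0$ and $\sup U=+\infty$. A \emph{steady state} is a solution of \eqref{ode} on $[0,1]$. We set
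\[
N_*:=\sup\{\,|U(0)| : U\text{ is a steady state and }U(0)U'(1)\ge0\,\}\in[0,\infty].
\]
\end{definition}

We say that an input \emph{drives $u_0$ toward the origin} if $\inf_{t\ge0}\|u(t)\|=0$.

\begin{theorem}\label{thm1}
Under Assumption~\ref{ass}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] Every $u_0\in X$ is driven toward the origin by some input.
\item[(ii)] There is no barrier.
\item[(iii)] $N_*<\infty$.
\item[(iv)] Some bounded $C^1$ feedback stabilizes \eqref{pde} globally.
\end{enumerate}
If they hold, then for every $\bar v>N_*$ and every $\sigma>0$ there is a feedback $\kappa\in C^1(X;\R)$, with locally Lipschitz derivative, $\kappa(0)=0$ and $|\kappa|<\bar v$, that stabilizes globally at rate $\sigma$. If $\bar v<N_*$, some initial state is not driven toward the origin by any input with $|v|\le\bar v$.
\end{theorem}

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass} hold, suppose that there is no barrier, and let $\bar v>N_*$. There exist a positive definite $V\in C^1(X;\R)$ and locally Lipschitz maps $\phi,\beta,L,r:X\to\R$ such that
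\begin{equation}\label{hjb}
\phi+L-\frac{\beta^2}{4r}=0,\qquad L(u)\ge\|u\|^2,\qquad r(u)\ge1,\qquad \phi(0)=\beta(0)=L(0)=0,
\end{equation}
and the following properties hold.
\begin{enumerate}
\item[(a)] Along every solution of \eqref{pde}, $t\mapsto V(u(t))$ is locally Lipschitz, and $\dot V=\phi(u)+\beta(u)v$ almost everywhere.
\item[(b)] The feedback $\kappa^*:=-\beta/(2r)$ satisfies $|\kappa^*|\le2\bar v$. For every $m\ge1/2$, the feedback $m\kappa^*$ stabilizes globally at some positive rate.
\item[(c)] For every $u_0\in X$, the input generated by $v=\kappa^*(u)$ is the unique minimizer, among all inputs, of
\[
\mathcal J:=\int_0^\infty\big(L(u)+r(u)v^2\big)\,dt .
\]
The minimum is $V(u_0)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm3}
Let $F(u)=u^2$, and let $R\in C^3(\R)$ satisfy $R(0)=0$ and $\sup|R''|<\infty$. Set $E(s):=R(s)+R(-s)$.
\begin{enumerate}
\item[(a)] If $E\le0$ on $\R$, there is no barrier, for any $\epsilon>0$.
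\item[(b)] If $R'(0)>0$ and $E(s)<0$ for all small $s\ne0$, there is no barrier when $\epsilon$ is small enough.
\item[(c)] If $R'(0)>0$ and $E(s)>0$ for all small $s\ne0$, let $\delta>0$. When $\epsilon$ is small enough there is a barrier, and no input drives $u_0\equiv\delta$ toward the origin.
\end{enumerate}
\end{theorem}

\begin{remark}
The feedback $\kappa$ is defined as a unique root. We consider saturated sums of $n$ fixed decaying exponentials, with $n$ large. For each state, exactly one of these inputs makes the solution decay at the required rate, and $\kappa$ returns its initial value. The feedback uses the whole state, and we have no closed formula for it.
\end{remark}

\begin{remark}
By \eqref{hjb}, $\phi(u)<0$ whenever $\beta(u)=0$ and $u\ne0$. Thus $V$ is a control Lyapunov function (CLF), and the first relation in \eqref{hjb} is the Hamilton--Jacobi--Bellman equation for $\mathcal J$. The coefficients $\phi$ and $\beta$ are continuous on $X$, whereas those of the $L^2$ norm contain $\int u_x^2$ and $u_x(0)$. We do not claim that $V$ is coercive; the estimates \eqref{stab} are proved directly.
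\end{remark}

\subsection{Examples}

\begin{example}[Odd reactions]\label{ex:odd}
Let Assumption~\ref{ass} hold, with $F$ even and $R$ odd. If $U(x_1)=0$, then $U(x)$ and $-U(2x_1-x)$ solve the same Cauchy problem. A solution with two zeros is therefore periodic, so there is no barrier. Theorems~\ref{thm1} and~\ref{thm2} apply to $u_t=\epsilon u_{xx}-(u^2)_x+\lambda u$ and to $u_t=\epsilon u_{xx}+\lambda u-u^3$, for all $\lambda$ and $\epsilon$. For the second equation, the linear design of \cite{KK2} requires at least $\lambda<4\pi^2\epsilon$.
\end{example}

\begin{example}[PDEs with linear convection]
Let $F(u)=u$ and $R(u)=\lambda u-u^3$, with $\lambda>0$. The function $H:=\frac\epsilon2U'^2+\frac\lambda2U^2-\frac14U^4$ satisfies $H'=U'^2$. At a maximum of $|U|$ between two zeros we have $U^2<\lambda$ and $H<\lambda^2/4$. To the left of that point, $|U|$ cannot reach $\sqrt\lambda$. Hence there is no barrier.
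\end{example}

\begin{example}[PDEs with quadratic convection]
In Theorem~\ref{thm3}, let $R$ be real analytic on $\R$, with $R'(0)>0$. For small $\epsilon$, global stabilization is possible exactly when $R$ is odd or its first nonzero derivative of even order at $0$ is negative. For $R(u)=u+\mu u^2$, with $\mu$ fixed, this means $\mu\le0$. The reaction $u-\sin^{100}u$ is globally stabilizable for every $\epsilon$, whereas $u+\sin^{100}u$ is not when $\epsilon$ is small. Whenever a barrier exists, there are initial states from which the closed loops of \cite{BKMW1,BKMW2} have no global solution with locally bounded input, since such a solution would tend to zero.
\end{example}

\section{Proof of the Main Results}

\subsection{Preliminaries}\label{sec:prelim}

In this section we take $F(0)=0$ and, after rescaling time, $\epsilon=1$. The instant $t=1$ in \eqref{stab} can be replaced by any positive instant in the arguments below, so nothing is lost.

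Let $a:=F'(0)$ and $\lambda_0:=a^2/4-R'(0)$. The Dirichlet operator $A:=\partial_x^2-a\partial_x+R'(0)$ has eigenvalues $-\lambda_j$ and eigenfunctions $e_j$, where
\[
\lambda_j:=\pi^2j^2+\lambda_0,\qquad e_j(x):=\sqrt2\,e^{ax/2}\sin(j\pi x),\qquad j\ge1 .
\]
Write $f_j:=\int_0^1fe_je^{-ax}dx$, and let $H^s$ be the space with squared norm $\sum_j j^{2s}f_j^2$. Set $X_-:=H^{-3/2-1/(2p)}$, with norm $\|\cdot\|_-$. Since $H^{1/2-1/p}\subset X\subset H^0$,
\begin{equation}\label{smooth}
\|e^{tA}f\|\le Ct^{-\theta}\|f\|_-\quad(0<t\le1),\qquad \theta:=1-\tfrac1{4p}<1 .
\end{equation}
System \eqref{pde} reads
\begin{equation}\label{abs}
\dot u=Au+\cN(u)+Bv,\qquad \cN(u):=-(F(u)-au)_x+R(u)-R'(0)u,\qquad B_j:=\sqrt2\,\pi j .
\end{equation}
For $h\in L^1$, the coefficients of $h_x$ are defined by integration by parts, and are $O(j\|h\|_{L^1})$. Every $O(j)$ sequence belongs to $X_-$. Hence $B\in X_-$ and, by H\"older's inequality, $\cN:X\to X_-$ is $C^1$ with derivative Lipschitz on bounded sets. Also, $\cN(0)=0$ and $D\cN(0)=0$.

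A mild solution is a solution of Duhamel's formula for \eqref{abs}. By \eqref{smooth}, there is a unique one in $C([0,\tau];X)$, where $\tau$ and the norm of the solution are controlled by $\|u_0\|+\sup|v|$. It depends continuously on $u_0$, and on $v$ under bounded almost everywhere convergence. It is classical for smooth compatible data. Comparison between solutions, and with classical sub- and supersolutions, therefore extends to all data by approximation.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Solutions are global. With $C$ depending only on $F$ and $R$,
\begin{equation}\label{univ}
-C\Big(1+\frac1t+\sup_{[0,t]}v^-\Big)\le u(x,t)\le C\Big(1+\frac1t+\sup_{[0,t]}v^+\Big).
\end{equation}
For large constants $\alpha$, the function $\alpha e^{k_+x}$ is a strict supersolution and $-\alpha e^{k_-x}$ is a strict subsolution.
\item[(b)] If $v$ is $C^2$, then $u$ is classical on $[0,1]\times(0,\infty)$. If $|v|,|\dot v|,|\ddot v|\le N$ for $t\ge t_1$, then $u,u_x,u_{xx},u_t$ are bounded for $t\ge t_1+2$ by a constant depending only on $F,R,N$.
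\item[(c)] A solution of \eqref{ode} on $(x_*,1]$ that is bounded extends beyond $x_*$. One that is unbounded above is positive near $x_*$.
\item[(d)] If $\kappa$ is bounded and locally Lipschitz with $\kappa(0)=0$, the closed loop has unique global solutions, and they satisfy the first estimate in \eqref{stab}.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\bar u=\alpha(t)e^{k_+x}$ with $\alpha>0$, condition \eqref{diss} gives constants $c_1,C_1>0$ such that
\[
\bar u_t-\bar u_{xx}+F(\bar u)_x-R(\bar u)\ge\bar u\,(\dot\alpha/\alpha-C_1+c_1\alpha).
\]
The right side is positive for constant $\alpha>C_1/c_1$. It is nonnegative for $\alpha=\alpha_0+1/(c_1t)$ with $\alpha_0\ge C_1/c_1$. Taking also $\alpha_0\ge\sup v$ gives the upper bound in \eqref{univ}. Assumption~\ref{ass} is invariant under $u\mapsto-u$, which gives the lower bound, and then global existence. Part (b) follows from \eqref{univ} and the interior and boundary Schauder estimates for bounded solutions \cite{LSU}.

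If $U$ is bounded, so is $U'-F(U)$, and $U$ extends. Next, $Ue^{-k_+x}$ has no interior local maximum above $C_1/c_1$, since $U$ would touch a strict supersolution from below there. As $U(1)=0$, once $Ue^{-k_+x}$ exceeds $C_1/c_1$ it stays above that level for all smaller $x$. This proves (c).

In (d), local existence and uniqueness follow from \eqref{smooth}. The input is bounded, so by (a) the solution extends continuously to any finite endpoint of its interval, and can be restarted. The singular Gronwall inequality gives $\sup_{[0,1]}\|u\|\le C\|u_0\|$ for small $u_0$. The local bound and \eqref{univ} bound $\sup_{[0,1]}\|u\|$ uniformly on bounded sets of data.
\end{proof}

We also use Sturm's theorem in the following form \cite{Nickel,Matano}. \emph{Let $w$ be continuous on $[0,1]\times[t_1,t_2]$ and solve $w_t=w_{xx}+b_1w_x+b_2w$ classically, with bounded coefficients. Then $w(\cdot,t_2)$ has at most as many sign changes as $w$ has along the parabolic boundary, traversed from $(0,t_2)$ to $(1,t_2)$.} Indeed, by the maximum principle every component of $\{w\ne0\}$ reaches that boundary, and paths in components of opposite signs cannot cross.

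\subsection{Proof of Theorem~\ref{thm1}}

Clearly (iv) implies (i). Step~1 shows that (i) implies (ii), and proves the last assertion of the theorem. Step~2 shows that (ii) implies (iii). Steps~3 to~6 construct the feedback from (iii).

\subsubsection*{Step 1. A Barrier Obstructs Every Input}

By symmetry, consider a barrier with $U'(1)<0$ and $\inf U=-\infty$. By Lemma~\ref{lem:basic}(c), it is bounded above. Take a bounded $u_0$ with $u_0\ge U$ on $(x_*,1)$, and any input. On each finite time interval, $u$ is bounded, by Lemma~\ref{lem:basic}(a). There are points $x_1$ arbitrarily close to $x_*$ at which $U$ is below this bound. Comparison on $[x_1,1]$ gives $u(t)\ge U$ on $(x_*,1)$. Since $U$ is positive just to the left of $x=1$,
\[
\|u(t)\|\ge\|U^+\|_{L^p(x_*,1)}>0\qquad\text{for all }t\ge0 .
\]
This comparison uses only that $U$ is a subsolution.

If $\bar v<N_*$, there is a steady state with $|U(0)|>\bar v$ and $U(0)U'(1)>0$, say $U(0)<-\bar v$. For $u_0=U$ and $|v|\le\bar v$, comparison again gives $\|u(t)\|\ge\|U^+\|>0$.

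\subsubsection*{Step 2. Without a Barrier, the Input Imposes Its Sign}

\begin{lemma}\label{lem:sign}
If there is no barrier, then $N_*<\infty$. If $N>N_*$, there is $T>0$ such that, for every $u_0\in X$ and either sign,
\begin{equation}\label{sign}
\pm v\ge N\text{ on }[0,T]\quad\Longrightarrow\quad\pm u(T)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We treat negative inputs; the other sign is symmetric. By Lemma~\ref{lem:basic}(a), we can fix a stationary supersolution $\bar U=\alpha e^{k_+x}$ such that $u(\cdot,1)\le\bar U$ whenever $v\le0$. For $N>0$, let $u_N$ be the solution with initial state $\bar U$ and input $-N$. It is bounded, and nonincreasing in $t$ and in $N$. By Lemma~\ref{lem:basic}(b), it converges in $C^1[0,1]$ to a steady state $U_N\le\bar U$ with $U_N(0)=-N$. Every solution with $v\le-N$ satisfies $u(\cdot,1+t)\le u_N(\cdot,t)$. Uniqueness for \eqref{ode} gives $U_N'(1)\ne0$. There are two cases.

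\emph{Case 1: $U_N<0$ on $[0,1)$.} Then $U_N'(1)>0$, and the $C^1$ convergence gives $u_N(\cdot,t)\le0$ for large $t$. So \eqref{sign} holds for all large $T$. Moreover, every steady state with $U(0)\le-N$ is nonpositive. It therefore has $U'(1)>0$, and does not enter the definition of $N_*$.

\emph{Case 2: $U_N(x_1)=0$ for some $x_1\in(0,1)$.} Then $u_N(x_1,t)\ge0$ for all $t$, and comparison with $0$ gives $u_N\ge0$ on $[x_1,1]$. Hence $U_N'(1)<0$, and $N\le N_*$.

Thus $N>N_*$ forces Case~1. It remains to show that there is a barrier if Case~2 occurs for all $N$. In that event $U_N'(1)$ is nondecreasing in $N$, with a limit $\zeta\le0$. Let $U$ solve \eqref{ode} with $U'(1)=\zeta$. Since $U_N(0)\to-\infty$, continuous dependence shows that $U$ does not extend to $[0,1]$. In particular, $\zeta<0$. Continuous dependence also gives $U\le\bar U$. By Lemma~\ref{lem:basic}(c), $\inf U=-\infty$, so $U$ is a barrier.
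\end{proof}

\subsubsection*{Step 3. A Finite-Dimensional Family of Inputs}

Fix $N_*<N<\bar v$, and $T$ as in Lemma~\ref{lem:sign}. For an integer $n$, define
\[
\sigma:=\pi^2(n^2+n)+\lambda_0,\qquad
\cY:=\operatorname{span}\{e^{-(\sigma+i)t}:1\le i\le n\},\qquad
S(y):=\bar v\tanh(y/\bar v).
\]
Then $\sigma-\lambda_n=\pi^2n$ and $\lambda_{n+1}-\sigma=\pi^2(n+1)$. We take $n$ so large that $\sigma$ exceeds both $n+1$ and the prescribed rate, and that $n\ge Q$. Here $Q$ is a constant depending only on $F$ and $R$, which is defined in Step~5. The space $\cY$ is invariant under time shifts, and its nonzero elements have at most $n-1$ real zeros.

Let $\cE_q$ be the space of functions $z$ with $e^{\sigma t}z\in L^q(0,\infty;X\times\R)$, and write $|\cdot|$ for the norm of $X\times\R$. A \emph{decaying pair from $u_0$} is an element $z=(u,y)$ of $\cE_\infty$ such that $y\in\cY$ and $u$ is the solution from $u_0$ with input $S(y)$. Equivalently,
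\begin{equation}\label{pair}
\dot u=Au+By+\cG(u,y),\qquad \cG(u,y):=\cN(u)+B\,(S(y)-y).
\end{equation}
The map $\cG:X\times\R\to X_-$ has the regularity of $\cN$, and $\cG(0)=0$, $D\cG(0)=0$. We shall show that there is exactly one decaying pair from each $u_0$. We begin with the linear problem.

\begin{lemma}\label{lem:lin}
Let $w_0\in X$ and $e^{\sigma t}f\in L^\infty(0,\infty;X_-)$. There is a unique $(w,\eta)\in\cE_\infty$ with $\eta\in\cY$, $\dot w=Aw+B\eta+f$ and $w(0)=w_0$. It has the form $\cT_0w_0+\cT_1f$, where $\cT_0,\cT_1$ are linear and $\cT_0:X\to\cE_\infty$ is bounded. With $g(t):=(1+|t|^{-\theta})e^{-|t|}$,
\begin{equation}\label{kernel}
e^{\sigma t}|(\cT_0w_0)(t)|\le Cg(t)\|w_0\|_-,\qquad
e^{\sigma t}|(\cT_1f)(t)|\le C\int_0^\infty g(t-\tau)e^{\sigma\tau}\|f(\tau)\|_-\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
Write $\eta=\sum_ic_ie^{-(\sigma+i)t}$. For $j\le n$, the mode $w_j$ is $O(e^{-\sigma t})$ if and only if
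\[
\sum_{i=1}^n\frac{B_jc_i}{\sigma+i-\lambda_j}=-w_{0,j}-\int_0^\infty e^{\lambda_j\tau}f_j(\tau)\,d\tau .
\]
A Cauchy matrix is invertible, so these equations determine $c$, and $|c|\le C\|w_0\|_-+C\int_0^\infty e^{(\sigma-1)\tau}\|f\|_-d\tau$. With $\Pi$ the projection on the first $n$ modes,
\begin{equation}\label{LP}
w(t)=e^{tA}(I-\Pi)w_0+\int_0^te^{(t-\tau)A}(I-\Pi)(B\eta+f)\,d\tau-\int_t^\infty e^{(t-\tau)A}\Pi(B\eta+f)\,d\tau .
\end{equation}
Both spectral gaps around $\sigma$ exceed $1$. By \eqref{smooth}, the terms in $w_0$ and $f$ satisfy the stated bounds. The function $\eta$ and the terms in $\eta$ are at most $C|c|e^{-(\sigma+1)t}$. Since $e^{-t}e^{-\tau}\le g(t-\tau)$, they satisfy these bounds too.
\end{proof}

Consequently, the decaying pairs from $u_0$ are exactly the solutions in $\cE_\infty$ of
\begin{equation}\label{fix}
z=\cT_0u_0+\cT_1\cG(z).
\end{equation}

\subsubsection*{Step 4. Counting Sign Changes}

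The next lemma is the core of the proof. Decay at rate $\sigma$ requires $n$ sign changes, and an input from our family can supply only $n-1$.

\begin{lemma}\label{lem:sturm}
Let $z_1,z_2$ be decaying pairs, and set $\mathcal M(t):=\int_0^1D\cG\big(\tau z_1(t)+(1-\tau)z_2(t)\big)d\tau$. Let $(w,\eta)\in\cE_\infty$, with $\eta\in\cY\setminus\{0\}$, solve
\begin{equation}\label{var}
\dot w=Aw+B\eta+\mathcal M(t)(w,\eta).
\end{equation}
Then there are no times $0\le t_0<t_1$ and no sign such that $\pm w(t_0)\ge0$ and $\pm\eta>0$ on $(t_0,t_1]$. In particular, $w(0)\ne0$.
\end{lemma}

\begin{proof}
Equation \eqref{var} is the mild form of
\[
w_t=w_{xx}-(bw)_x+dw,\qquad w(0,t)=\rho(t)\eta(t),\qquad w(1,t)=0,
\]
where $b$, $d$ and $\rho>0$ are the corresponding averages of $F'$, $R'$ and $S'$. This equation preserves nonnegativity. To see this up to $t=0$, approximate $b$ and $d$ by smooth functions in $C([0,t_1];L^{p/(p-1)})$, and use continuous dependence. For $t>0$, Lemma~\ref{lem:basic}(b) shows that $b$, $b_x$ and $d$ are locally H\"older continuous, so $w$ is classical.

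Suppose that $t_0,t_1$ exist, with the sign $+$. Then $w(t_1)\ge0$ and $\eta(t_1)>0$. For every $t>t_1$, the function $w$ has at most $n-1$ sign changes along the parabolic boundary of $[0,1]\times[t_1,t]$. By Sturm's theorem, $w(t)$ has at most $n-1$ sign changes.

Now write $\eta=\sum_ic_ie^{-(\sigma+i)t}$, and set
\[
\psi_i(x):=e^{ax/2}\,\frac{\sin(\omega_i(1-x))}{\sin\omega_i},\qquad\omega_i:=\sqrt{\pi^2(n^2+n)+i}\in(n\pi,(n+1)\pi).
\]
Each $\psi_i$ has exactly $n$ sign changes in $(0,1)$. The sum $\sum_ic_ie^{-(\sigma+i)t}\psi_i$ solves $\dot w=Aw+B\eta$. Its difference $\tilde w$ with $w$ is $O(e^{-\sigma t})$, and solves $\dot{\tilde w}=A\tilde w+f$ with $\|f(t)\|_-=O(e^{-2\sigma t})$, because $\mathcal M(t)=O(e^{-\sigma t})$. So $\tilde w$ is given by \eqref{LP} without the terms in $\eta$. Since $\sigma+n+1<\min\{2\sigma,\lambda_{n+1}\}$, we get $\|\tilde w(t)\|=O(e^{-(\sigma+n+1)t})$.

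Let $i$ be the first index with $c_i\ne0$. Then $e^{(\sigma+i)t}w(t)\to c_i\psi_i$ in $X$. Hence $w(t)$ has at least $n$ sign changes for large $t$, a contradiction. The last assertion follows because $\eta$ has a strict sign on some interval $(0,t_1]$.
\end{proof}

Apply the lemma to the difference of two decaying pairs from the same $u_0$. Their second components must agree, so the pairs coincide. This proves uniqueness.

\subsubsection*{Step 5. Bounds That Do Not Depend on the Initial State}

We claim that there is a constant $C$ such that every decaying pair satisfies
\begin{equation}\label{apriori}
|y(t)|\le Ce^{-(\sigma+1)t}\quad(t\ge0),\qquad\|u(t)\|\le Ce^{-\sigma t}\quad(t\ge1).
\end{equation}

Suppose that there are decaying pairs $(u^k,y^k)$ with $y^k$ unbounded in the finite-dimensional space $\cY$. After normalization, a subsequence of $y^k$ converges to a nonzero element of $\cY$. This limit has a strict sign on some interval $[t_0,t_0+T+1]$. For large $k$ in the subsequence, $\pm S(y^k)\ge N$ on that interval, and \eqref{sign} gives $\pm u^k(t_0+T)\ge0$. This contradicts Lemma~\ref{lem:sturm} with $z_1=(w,\eta)=(u^k,y^k)$ and $z_2=0$. So $y$ ranges over a bounded subset of $\cY$, which gives the first estimate.

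It follows that there is a time $t_1$, common to all decaying pairs, after which $v=S(y)$ satisfies $|v|,|\dot v|,|\ddot v|\le1$. For $t\ge t_2:=t_1+2$, define
\[
b:=F(u)/u,\qquad d:=R(u)/u,\qquad\Theta(x,t):=\tfrac12\int_0^xb(x',t)\,dx',\qquad w:=e^{-\Theta}u ,
\]
with the quotients extended by continuity at $u=0$. A direct computation gives
\begin{equation}\label{gauge}
w_t=w_{xx}-\lambda_0w+\chi w,\quad w(0,t)=v,\quad w(1,t)=0,\qquad
\chi:=\lambda_0+d-\tfrac12b_x-\tfrac14b^2-\Theta_t .
\end{equation}
By Lemma~\ref{lem:basic}(b) with input bound $1$, we have $|\Theta|+|\chi|\le Q$, where $Q$ depends only on $F$ and $R$. This is the constant announced in Step~3. The time $t_2$ depends on $n$, but $Q$ does not.

The number $\Gamma:=\sup_{t\ge t_2}e^{\sigma t}\|w(t)\|_{L^2}$ is finite, because the pair is decaying. Expand \eqref{gauge} in the sine basis, where the eigenvalues of $\partial_x^2-\lambda_0$ are again $-\lambda_j$. As in \eqref{LP}, integrate the first $n$ modes backward from infinity and the others forward from $t_2$. This gives
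\[
\Gamma\le C+Q\,\Gamma\Big(\frac1{\sigma-\lambda_n}+\frac1{\lambda_{n+1}-\sigma}\Big)\le C+\frac\Gamma2 .
\]
The constant $C$ accounts for $w(t_2)$ and $v$, and is the same for all pairs. So $\Gamma\le2C$. The smoothing estimate for \eqref{gauge},
\[
\|w(t+1)\|_{L^\infty}\le C\Big(\|w(t)\|_{L^2}+\sup_{[t,t+1]}|v|\Big),
\]
gives the second estimate in \eqref{apriori} for $t\ge t_2+1$. On $[1,t_2+1]$ it follows from \eqref{univ}.

\subsubsection*{Step 6. Continuation and Definition of the Feedback}

Let $\mathcal D\subset X$ be the set of states from which there is a decaying pair. It contains $0$.

\emph{$\mathcal D$ is closed.} Let $u_0^k\to u_0$, with decaying pairs $(u^k,y^k)$. By \eqref{apriori}, a subsequence of $y^k$ converges to some $y\in\cY$. Along it, $u^k(t)$ converges to the solution from $u_0$ with input $S(y)$. The limit satisfies \eqref{apriori}, so $u_0\in\mathcal D$.

\emph{$\mathcal D$ is open.} The map $z\mapsto\cT_1\cG(z)$ is $C^1$ on $\cE_\infty$, with derivative Lipschitz on bounded sets. At a decaying pair $z$, its derivative is
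\[
\cK:=\cT_1\,D\cG(z(\cdot)).
\]
This operator is compact. Indeed, for $h$ in the unit ball of $\cE_\infty$ we have $\|D\cG(z(t))h(t)\|_-\le Ce^{-2\sigma t}$. By \eqref{kernel}, $e^{\sigma t}|(\cK h)(t)|\to0$ uniformly in $h$ as $t\to\infty$. Since $\theta<1$, formula \eqref{LP} also bounds $\cK h$ in $C^\gamma([0,t];H^s\times\R)$ for each $t$, with some $\gamma>0$ and $s>1/2-1/p$. The Arzel\`a--Ascoli theorem applies.

If $(w,\eta)=\cK(w,\eta)$, then $w(0)=0$, $\eta\in\cY$, and \eqref{var} holds with $z_1=z_2=z$. Lemma~\ref{lem:sturm} gives $\eta=0$, and then $w=0$ by Gronwall's inequality. By the Fredholm alternative, $I-\cK$ is invertible. The implicit function theorem now solves \eqref{fix} near $u_0$.

Since $X$ is connected, $\mathcal D=X$. Denote by $Z(u_0)=(u,y)$ the unique decaying pair from $u_0$. The map $Z:X\to\cE_\infty$ is $C^1$, with $Z(0)=0$, and
\begin{equation}\label{DZ}
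DZ(u_0)=(I-\cK)^{-1}\cT_0
\end{equation}
is locally Lipschitz in $u_0$. We define
\[
\kappa(u_0):=S(y(0)).
\]
Evaluation at $0$ is continuous on the finite-dimensional space $\cY$, so $\kappa$ has the stated regularity. Also, $\kappa(0)=0$ and $|\kappa|<\bar v$.

A time shift of a decaying pair is a decaying pair. By uniqueness, $Z(u(t))=Z(u_0)(t+\cdot)$, so $S(y(t))=\kappa(u(t))$ for all $t$. Thus $u$ is the closed-loop solution, which is unique by Lemma~\ref{lem:basic}(d). That lemma also gives the first estimate in \eqref{stab}. The second follows from $\|Z(u_0)\|_{\cE_\infty}\le C\|u_0\|$ for small $u_0$, and from \eqref{apriori} for all other $u_0$. \qed

\subsection{Proof of Theorem~\ref{thm2}}

We take for $V$ the quadratic cost of the feedback just constructed:
\[
V(u_0):=\int_0^\infty\Phi\big(Z(u_0)(t)\big)\,dt,\qquad\Phi(u,y):=\|u\|^2+S(y)^2 .
\]
Since $p\ge2$, the function $\Phi$ has a Lipschitz derivative. So $V$ is $C^1$. It is positive definite, and $DV(0)=0$. By \eqref{stab}, \eqref{apriori} and the bound on $Z$ near $0$, we have $V(u)\le C\|u\|^2$ on each bounded set. The main difficulty is to differentiate $V$ in the direction $B$, which does not belong to $X$.

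\subsubsection*{Step 1. The Derivative of $V$ Acts on Boundary Inputs}

Choose an integer $J>4p$, so that $g\in L^1(\R)\cap L^{J/(J-1)}(\R)$. By \eqref{kernel}, $\cT_0$ extends to a bounded map from $X_-$ to $\cE_1$. By \eqref{kernel} and Young's inequality, $\cK$ is bounded on every $\cE_q$, and from $\cE_q$ to $\cE_{\tilde q}$ when $1/\tilde q=1/q-1/J\ge0$. Hence $\cK^J$ maps $\cE_1$ to $\cE_\infty$. We rewrite \eqref{DZ} as
\[
DZ(u_0)=\sum_{i=0}^{J-1}\cK^i\cT_0+(I-\cK)^{-1}\cK^J\cT_0 .
\]
This extends $DZ(u_0)$ to a bounded map from $X_-$ to $L^1(0,\infty;X\times\R)$. The function $D\cG(Z(u_0)(t))$ is locally Lipschitz in $u_0$, uniformly in $t$. So each factor above is locally Lipschitz in $u_0$, in the corresponding operator norm. Since
\[
DV(u_0)w_0=\int_0^\infty D\Phi\big(Z(u_0)(t)\big)\,\big(DZ(u_0)w_0\big)(t)\,dt ,
\]
the map $DV$ is locally Lipschitz from $X$ to the dual of $X_-$. We can therefore define the locally Lipschitz maps
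\[
\beta(u):=DV(u)B,\qquad\phi(u):=-\|u\|^2-\kappa(u)^2-\beta(u)\kappa(u).
\]

\subsubsection*{Step 2. The Derivative of $V$ along Solutions}

Let $u$ be a solution with input $v$. Fix $t$, and let $\tilde u$ be the solution from $u(t)$ under the feedback $\kappa$. By the shift property of $Z$,
\[
V(\tilde u(h))-V(u(t))=-h\big(\|u(t)\|^2+\kappa(u(t))^2\big)+o(h)\qquad(h\downarrow0).
\]
The difference $\Delta_h:=u(t+h)-\tilde u(h)$ tends to $0$ in $X$, and
\[
\Delta_h=\int_0^he^{(h-\tau)A}\Big[B\big(v(t+\tau)-\kappa(\tilde u(\tau))\big)+\cN(u(t+\tau))-\cN(\tilde u(\tau))\Big]d\tau .
\]
Thus $\limsup_{h\downarrow0}\|\Delta_h\|_-/h$ is locally bounded in $t$. At Lebesgue points of $v$, we have $\Delta_h/h\to B\,(v(t)-\kappa(u(t)))$ in $X_-$. Finally,
\[
V(u(t+h))-V(\tilde u(h))=\int_0^1DV\big(\tilde u(h)+\tau\Delta_h\big)\Delta_h\,d\tau .
\]
By Step~1, the continuous function $V(u(t))$ has locally bounded right Dini derivatives, so it is locally Lipschitz. Its derivative is $-\|u\|^2-\kappa^2+\beta(v-\kappa)=\phi+\beta v$ almost everywhere. This proves (a).

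\subsubsection*{Step 3. The Feedback $m\kappa^*$ Is Globally Stabilizing}

Define
\[
r:=\max\Big\{1,\frac{|\beta|}{4\bar v}\Big\},\qquad
L:=\frac{\beta^2}{4r}-\phi=\|u\|^2+\kappa^2+\beta\kappa+\frac{\beta^2}{4r}.
\]
Where $r=1$, we have $L=\|u\|^2+(\kappa+\beta/2)^2$. Where $r>1$, we have $\beta^2/(4r)=\bar v|\beta|\ge|\beta\kappa|$. So \eqref{hjb} holds. The feedback $\kappa^*$ is locally Lipschitz, vanishes at $0$, and satisfies $|\kappa^*|\le2\bar v$. Hence Lemma~\ref{lem:basic}(d) applies to $m\kappa^*$. For $m\ge1/2$, the closed loop satisfies
\[
\dot V=-L-(2m-1)\frac{\beta^2}{4r}\le-\|u\|^2 .
\]
By \eqref{univ}, for $t\ge1$ the state lies in a fixed ball, on which $V\le C\|u\|^2$. Also, $\|u(t)\|\le C\min\{1,\|u_0\|\}$ on $[1,2]$, by \eqref{univ} and Lemma~\ref{lem:basic}(d). So there is $\sigma_*>0$ such that
\[
V(u(t))\le Ce^{-2\sigma_*t}\min\{1,\|u_0\|\}^2\qquad(t\ge1).
\]
For $t\ge2$, Lemma~\ref{lem:basic}(d) gives
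\[
\|u(t)\|^2\le C\int_{t-1}^t\|u(\tau)\|^2d\tau\le CV(u(t-1)).
\]
This proves (b).

\subsubsection*{Step 4. Optimality}

By (a) and \eqref{hjb}, every input satisfies
\[
\int_0^t(L+rv^2)\,d\tau=V(u_0)-V(u(t))+\int_0^tr(u)\big(v-\kappa^*(u)\big)^2d\tau .
\]
For $v=\kappa^*(u)$ we obtain $\mathcal J=V(u_0)$. If an input has finite cost, then $\int_0^\infty\|u\|^2dt<\infty$, so $V(u(t_k))\to0$ along some sequence $t_k\to\infty$. Hence
\[
\mathcal J=V(u_0)+\int_0^\infty r(u)\big(v-\kappa^*(u)\big)^2dt .
\]
This equals $V(u_0)$ only if $v=\kappa^*(u)$ almost everywhere. Uniqueness of the closed-loop solution gives (c). \qed

\section{The Criterion for Quadratic Convection}

We now prove Theorem~\ref{thm3}, with the viscosity $\epsilon$ restored. In the variable $\xi:=1-x$, equation \eqref{ode} becomes the Li\'enard equation
\begin{equation}\label{lienard}
\epsilon U''+2UU'+R(U)=0,\qquad U(0)=0 .
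\end{equation}
We use the classical device of folding its phase plane along $U=0$ and comparing the two halves of an orbit.

\subsubsection*{Step 1. Only One Kind of Barrier Can Occur}

Suppose that $U$ is unbounded above on a bounded interval $[0,\xi_*)$. By Lemma~\ref{lem:basic}(c), $U>0$ near $\xi_*$. The function $W:=\epsilon U'+U^2$ satisfies $W'=-R(U)\le C(1+U^2)=C(1+W-\epsilon U')$. Near $\xi_*$, this gives
\[
(W+C\epsilon U)'\le C(1+W+C\epsilon U).
\]
So $W$ is bounded above, and hence so are $U'$ and $U$, a contradiction. A barrier is therefore a solution of \eqref{lienard} with $U'(0)>0$ that is unbounded below on some $[0,\xi_*)$ with $\xi_*\le1$.

If $E\le0$, then $R\le R_o$, where $R_o(s):=(R(s)-R(-s))/2$. A barrier for $R$ is a subsolution for the odd reaction $R_o$. By Step~1 in the proof of Theorem~\ref{thm1}, statement (i) would fail for $R_o$. This contradicts Example~\ref{ex:odd} and Theorem~\ref{thm1}, and proves (a).

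\subsubsection*{Step 2. The Two Halves of a Downward Crossing}

Let $\lambda:=R'(0)>0$, $\ell:=\frac12\sup|R''|$ and $\bar P:=\lambda+\ell+1$. For $s\ge0$, set $h_\pm(s):=\pm R(\pm s)$. Then $|h_\pm|\le\lambda s+\ell s^2$ and $h_+-h_-=E$. Choose $\delta\le\min\{1,\lambda/13\}$ so small that $h_\pm\ge\lambda s/2$ and $E$ has a strict sign on $(0,\delta]$. In (c), decreasing $\delta$ loses no generality, since we shall construct a barrier with $U\le\delta$. We assume that
\begin{equation}\label{small}
\epsilon\ell\le1,\qquad\epsilon\bar P^2<\int_0^\delta|E(s)|\,ds .
\end{equation}

Consider a solution that crosses $U=0$ downward. On the monotone arc through the crossing, let $P_\pm(s)>0$ be the value of $-U'$ where $U=\pm s$. Then
\begin{equation}\label{P}
\epsilon P_\pm'=2s-h_\pm(s)/P_\pm,\qquad P_+(0)=P_-(0).
\end{equation}
We need two properties of these equations.

\emph{Escape.} Suppose that $P\in\{P_+,P_-\}$ satisfies $P(s_1)\ge\bar P$ for some $s_1\le\delta$. As long as $P>\lambda+\ell s$, we have $\epsilon P'\ge s$. The inequality $P>\lambda+\ell s$ persists for $s\le1$ because $P\ge\bar P$, and for $s\ge1$ because $P'\ge\ell$. Hence
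\begin{equation}\label{escape}
P(s)\ge\bar P+\frac{(s-s_1)^2}{2\epsilon}\qquad\text{for all }s\ge s_1 .
\end{equation}

\emph{Separation.} On $[0,\delta]$, comparison in \eqref{P} gives $P_+\le P_-$ if $E>0$, and $P_-\le P_+$ if $E<0$. The two functions cannot both stay in $(0,\bar P]$ on all of $[0,\delta]$. Otherwise $\epsilon|P_+-P_-|'\ge|E|/\bar P$, and \eqref{small} would give $|P_+-P_-|>\bar P$ at $s=\delta$.

\subsubsection*{Step 3. A Negative Even Part Excludes Barriers}

Let $E<0$ on $(0,\delta]$, and let $U$ solve \eqref{lienard} with $U'(0)>0$. Every critical point with $-\delta\le U<0$ is a strict minimum. If $U$ goes below $-\delta$, it must therefore descend monotonically from a zero, with $P_->0$ on $[0,\delta]$. That zero is preceded by a positive arc joining two zeros, so $P_+$ eventually vanishes. By \eqref{escape}, $P_+$ cannot reach $\bar P$ on $[0,\delta]$. Thus $0<P_-\le P_+<\bar P$ on $[0,\delta]$, which contradicts separation. Hence $U\ge-\delta$, and (b) follows.

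\subsubsection*{Step 4. A Positive Even Part Creates a Barrier}

Let $E>0$ on $(0,\delta]$. Solve \eqref{P} for $P_-$ backward from $P_-(\delta)=\bar P$. The right side is nonpositive at $P_-=\lambda/4$ and nonnegative at $P_-=\bar P$. So $\lambda/4\le P_-\le\bar P$ on $[0,\delta]$. Consider the orbit through $U=0$, $U'=-P_-(0)$.

In the forward direction, \eqref{escape} shows that $U$ reaches $-\infty$ within the distance
\[
\int_0^\infty\frac{ds}{P_-(s)}\le\frac{4\delta}\lambda+\frac\pi2\sqrt{2\epsilon/\bar P}.
\]

In the backward direction, separation shows that $P_+$ cannot stay positive on $[0,\delta]$. So $U\le\delta$ on the monotone arc, and $U'$ reaches $-\lambda/8$ within the distance $8\delta/\lambda$. Wherever $0<U\le\delta$ and $U'\ge-\lambda/8$, we have
\[
\epsilon U''=-2UU'-R(U)\le-\lambda U/4 .
\]
By this concavity, the inequalities $U'\ge-\lambda/8$ and $U\le\delta$ persist backward as long as $U>0$. By Sturm's comparison theorem, $U$ vanishes within a further distance $2\pi\sqrt{\epsilon/\lambda}$.

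Translate this earlier zero to $\xi=0$. We obtain a solution of \eqref{lienard} with $U'(0)>0$ and $U\le\delta$, which tends to $-\infty$ at some $\xi_*\le12/13+O(\sqrt\epsilon)$. For small $\epsilon$ it is a barrier. Step~1 in the proof of Theorem~\ref{thm1} applies to every constant $u_0\ge\delta$, and (c) follows. \qed

\section{Conclusion}

Under Assumption~\ref{ass}, one shooting problem decides whether a convective PDE can be stabilized globally from one end. When it can, the stabilizer can be static, bounded and $C^1$, and there is a bounded inverse optimal feedback with gain margin $[1/2,\infty)$. For quadratic convection and small viscosity, the answer can depend on a term of arbitrarily high order in the reaction. The proofs rely on comparison and on Sturm's theorem, so they do not cover the nonlocal reactions allowed in \cite{BKMW2}, systems, or fourth-order equations. Efficient computation of the feedback, and its implementation from boundary measurements, are natural next problems.

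\end{document}
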